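# Markovian Coupling vs. Total Influence for Bounded-Degree Spin Systems

Claude

*Autonomous unpublished manuscript*

## Abstract

Kumar and Ramesh showed that every Markovian coupling of a rapidly mixing chain can be exponentially slow. We ask what coupling can prove if the chain may be replaced by another local chain. We consider permissive spin systems with bounded degree, boundedly many spins, and nonzero weights bounded below. For these systems we show that bounded total influence under all pinnings (the $\ell_\infty$ form of spectral independence) implies that one-step path coupling contracts at rate $\Omega(1/n)$. The chain is an explicit heat-bath dynamics with blocks of bounded size, and the metric is a Hamming metric with bounded weights. No assumption on girth, growth or monotonicity is needed.

It follows that bounded total influence, coupling independence, and the existence of such a path coupling under all pinnings are equivalent. In particular, on bounded-degree graphs, Markovian coupling proves $O(n\log n)$ mixing of a local chain for matchings at every fixed activity, and for independent sets at every fixed activity below the uniqueness threshold.

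## 1 Introduction

Is Markovian coupling as powerful as the other methods for proving rapid mixing? Kumar and Ramesh [21] raised this question with conductance as the rival. They gave a negative answer for the Jerrum-Sinclair chain [20] on perfect and near perfect matchings.

**Changing the Chain.** Their lower bound concerns one particular chain, whereas the designer of a sampling algorithm is free to choose another. Vigoda's flip dynamics for colourings [24] shows that this freedom helps. We therefore ask which *distributions* admit a local chain that coupling can analyse.

On lattices there is a classical answer. Strong spatial mixing implies that path coupling [4] works for the chain which resamples a large box [13, 15]. That proof needs the boundary of a box to be much smaller than its volume, so it does not apply to expanders. Weitz [25] gave sufficient conditions on general graphs, with weighted blocks and metrics, but one must still find blocks that meet them.

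**Coupling and Influence.** On general graphs, the strongest results now come from spectral independence [2, 11, 17]. This property is often verified by bounding the *total influence* of one spin on all the others. Independent sets show how far this method has moved ahead of coupling. The standard coupling bound on the activity is $2/(\Delta-2)$ [14]. Coupling approaches the uniqueness threshold when the degree is large and the girth is at least 7 [16]. Total influence is bounded below that threshold on every graph [10].

Blanca et al. [3] and Liu [22] proved that a contractive coupling of a local chain bounds the total influence. Their argument also gives *coupling independence* [7]: changing one pinned spin changes only $O(1)$ other spins on average, under a suitable coupling. In the other direction, Chen and Feng [5] derive mixing bounds from coupling independence, using path coupling for a chain that resamples a constant fraction of the graph at once. We know of no earlier converse that produces a local chain on general graphs.

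**Our Result.** We prove such a converse for permissive spin systems with bounded degree, boundedly many spins, and nonzero weights bounded below. The following conditions, each required under all pinnings, are equivalent (Theorems 1 and 2).

1. The total influence is bounded.
2. Coupling independence holds.
3. Some heat-bath dynamics with bounded blocks contracts a Hamming metric with bounded weights at rate $\Omega(1/n)$ in one step.
4. Some local chain has couplings from neighbouring states whose expected disagreements, summed over all times, are $O(n)$.

The couplings in condition 4 may look into the future, as those of [12, 18, 19] do. Thus, in this regime, anything gained by looking ahead can also be gained by a Markovian coupling of another local chain.

The result covers matchings and independent sets in the ranges given in the abstract (Corollary 1). The $O(n\log n)$ mixing bound for these models is known [11]; what is new is the coupling. Since contraction is a local condition with slack, we also find that bounded total influence survives arbitrary weak perturbations and can be checked on balls of constant radius (Corollary 2).

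Our constants are very large. The results do not cover unbounded degrees or perfect matchings.

The proof rests on three ideas.

**Pinning a Random Separator.** Bounded total influence gives a good coupling on a random set containing most of the vertices. Such a set contains many disjoint separators around a given vertex, and one of them carries few disagreements. This yields coupling independence.

**Making Only the Centre Count.** We choose blocks and weights so that the centre of each block far outweighs the rest of it. The large boundary of a block then does no harm. Mossel and Sly [23] reduce to block centres for the ferromagnetic Ising model by using monotonicity. Here the weights do that work.

**Giving Blocks Few Local Shapes.** We must sum the influence of one vertex over the centres of many blocks. Each block imposes a different pinning, whereas the hypothesis concerns one pinning at a time. Our blocks thin out so gradually that all blocks at a given stage of thinning have one of four shapes near any vertex.

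**Road-map.** Section 2 contains the definitions. Section 3 derives coupling independence and its consequences. Section 4 constructs the blocks, and Section 5 proves contraction. Section 6 gives the equivalence and the applications.

## 2 Preliminaries

Let $G=(V,E)$ have $n$ vertices and maximum degree at most $\Delta$, where $\Delta\ge2$. Write $d$ for graph distance and $B(z,r)$ for the ball of radius $r$, so that $|B(z,r)|\le\Delta^{r+1}$. Sums involving $d(z,v)$ run over the component of $z$.

### 2.1 Spin Systems

A configuration assigns a spin in $\{1,\dots,q\}$ to each vertex. Its probability is
$$\mu(\sigma)\propto\prod_{v\in V}a_v(\sigma_v)\prod_{uv\in E}a_{uv}(\sigma_u,\sigma_v),$$
where all factors take values in $\{0\}\cup[\beta,1]$ for some $\beta>0$. We assume that the system is *permissive*: for every $v$ and every assignment to its neighbours, some spin at $v$ makes all factors involving $v$ nonzero. We call this a *$(\Delta,q,\beta)$-system*.

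**Pinnings.** A *pinning* $\tau$ is any assignment of spins to some of the vertices. The other vertices are *free*. Let $\mu^\tau$ be the law on extensions of $\tau$ proportional to the product of the factors that involve a free vertex. We allow $\tau$ to violate constraints among pinned vertices. We write $\mu^\tau_S$ for the marginal on $S$, and $\tau\sigma$ for the union of two disjoint pinnings.

Permissiveness lets us extend any pinning greedily, so $\mu^\tau$ is well defined. We use three standard facts.

**(P1)** Conditioning $\mu^\tau$ on an assignment $\sigma$ of positive probability gives $\mu^{\tau\sigma}$. The components of the free subgraph are independent, and the law of each depends only on the pinned spins adjacent to it.

**(P2)** An assignment $\sigma$ to a free set $S$ has positive probability exactly when every factor that involves $S$ and is determined by $\tau\sigma$ is nonzero.

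**(P3)** Every nonzero value of a one-vertex marginal $\mu_x^\tau$ is at least $b=\beta^{(\Delta+1)^2}q^{-(\Delta+1)}$.

For (P3), condition on all spins except those at $x$ and its free neighbours. By (P2), a spin that was possible at $x$ remains possible. At most $\Delta+1$ vertices and $(\Delta+1)^2$ factors remain.

**Influence.** For two laws on assignments, let $W$ be the least expected number of disagreements over all couplings. This is a metric. For pinnings with the same domain, put $W_S(\tau,\tau')=W(\mu_S^\tau,\mu_S^{\tau'})$. We omit $S$ when it is the set of all free vertices. For a single vertex, $W_v$ is the total variation distance $d_{TV}$ between the two marginals.

Two assignments are *adjacent at $z$* if they have the same domain and differ only at $z$. With maxima taken over all adjacent pinnings, define
$$\mathrm{Inf}(\mu)=\max\sum_{v\text{ free}}W_v(\tau,\tau'),\qquad \mathrm{Cpl}(\mu)=\max W(\tau,\tau').$$
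These are the *total influence* and the *coupling independence constant*. Clearly $\mathrm{Inf}(\mu)\le\mathrm{Cpl}(\mu)$.

### 2.2 Block Dynamics and Path Coupling

A *block dynamics of radius $R$* is given by blocks $\Theta_v$ with $v\in\Theta_v\subseteq B(v,R)$, and rates $p_v\in(0,1]$. Under a pinning $\tau$, its states are all configurations extending $\tau$. One step picks $v\in V$ uniformly. If $v$ is free, then with probability $p_v$ the free spins in $\Theta_v$ are resampled with all other spins pinned to their current values. Otherwise nothing happens. This chain is reversible with respect to $\mu^\tau$.

Given weights $w_v$, let $d_w(X,Y)=\sum_{v:X_v\ne Y_v}w_v$. The dynamics is *$M$-contractive* if there are weights in $[1,M]$ with the following property. For every pinning and all adjacent states $X,Y$, one step can be coupled so that
$$\mathbb E\,d_w(X',Y')\le\Big(1-\frac1{Mn}\Big)d_w(X,Y).\tag{1}$$
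The path coupling lemma [4] extends (1) to all pairs of states. Iterating gives a Markovian coupling in which the copies agree after $\lceil Mn\ln(Mn/\epsilon)\rceil$ steps with probability at least $1-\epsilon$.

## 3 Bounding Disagreements

In Sections 3 to 5, $\mu$ is a $(\Delta,q,\beta)$-system with $\mathrm{Inf}(\mu)\le I$. A *constant* depends only on $\Delta,q,\beta$ and $I$.

### 3.1 Coupling Independence

Random pinning and the shattering it causes are familiar from the analysis of Glauber dynamics [11]. We apply them to $W$.

**Lemma 1** *Let $\tau,\tau'$ be adjacent, and let $U$ contain each free vertex independently with probability $1-\theta$, where $0<\theta\le1$. Then $1+\mathbb E\,W_U(\tau,\tau')\le\theta^{-I}$.*

**Proof:** Write $\theta=e^{-t}$. Give the free vertices independent exponential clocks of rate 1, and let $U$ consist of those that ring by time $t$. We use induction on the number $m$ of free vertices, for all $t$ at once. The case $m=0$ is trivial.

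Suppose the first clock rings at time $s\le t$, at the vertex $x$. Then $U'=U\setminus\{x\}$ is a random set of the same kind on the other free vertices, with time $t-s$. Couple the spins $a,a'$ at $x$ optimally and independently of $U'$. They differ with probability $\pi_x=W_x(\tau,\tau')$. By (P1) and the triangle inequality,
$$W_U(\tau,\tau')\le\pi_x+\mathbb E_{a,a'}\big[W_{U'}(\tau a,\tau'a)+W_{U'}(\tau'a,\tau'a')\big].$$
The last term vanishes when $a=a'$. By induction, the conditional expectation of $1+W_U$ is at most $(1+\pi_x)e^{I(t-s)}$.

The vertex $x$ is uniform and independent of $s$, and $\sum_x\pi_x\le I$. Therefore
$$1+\mathbb E\,W_U\le e^{-mt}+\int_0^t(m+I)e^{-ms}e^{I(t-s)}\,ds=e^{It}.\qquad∎$$

**Lemma 2** *There is a constant $C\ge1$ such that $\mathrm{Cpl}(\mu)\le C$.*

**Proof:** Let $\tau,\tau'$, adjacent at $z$, attain the maximum $c=\mathrm{Cpl}(\mu)$. Take $U$ as in Lemma 1 with $\theta=1/(4\Delta^2)$, and put $m=\lceil4\theta^{-I}\rceil$.

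The annuli $A_i=\{x:2^{i-1}<d(z,x)\le2^i\}$, for $1\le i\le m$, are disjoint. Hence $\sum_iW_{U\cap A_i}\le W_U$. By Lemma 1 we can fix $i$ so that $S=U\cap A_i$ satisfies $\mathbb E\,W_S(\tau,\tau')\le1/4$. Put $r=2^{i-1}$.

Call $S$ *leaky* if some path of free vertices avoiding $S$ joins a neighbour of $z$ to a vertex outside $B(z,2r)$. In that case $A_i$ contains a self-avoiding path of $r$ free vertices, none in $U$, which starts at distance $r+1$ from $z$. There are at most $\Delta^{2r}$ candidates for this path. So $S$ is leaky with probability at most $(\Delta^2\theta)^r\le1/4$.

Fix $S$, and couple the assignments $\sigma,\sigma'$ on $S$ optimally. Changing $\sigma$ into $\sigma'$ one vertex at a time gives
$$c\le(1+c)\,W_S(\tau,\tau')+\mathbb E_\sigma W(\tau\sigma,\tau'\sigma).$$
The last term is always at most $c$. If $S$ is not leaky, it is at most $|B(z,2r)|$ by (P1). Averaging over $S$,
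$$c\le\frac{1+c}4+\frac c4+\Delta^{2^m+1}.$$
Thus $C=2\Delta^{2^m+1}+1$ suffices. ∎

### 3.2 Decay of Influence

Put $\delta=1/100$ and $\ell=\lceil C/\delta\rceil$. We use a recursion through spheres, as in [9, 6]. Lemma 3 is essentially from [6].

**Passing through a Sphere.** Let $\tau,\tau'$ be adjacent at $z$. By Lemma 2 and averaging, there is a radius $r\in\{1,\dots,\ell\}$ such that the set $S$ of free vertices at distance $r$ from $z$ satisfies $W_S(\tau,\tau')\le\delta$.

Couple the two assignments on $S$ optimally, and change the first into the second one vertex at a time. For adjacent assignments $\sigma,\sigma'$ on $S$, let $c_0(\sigma,\sigma')$ be the probability that the change from $\sigma$ to $\sigma'$ occurs. Then $\sum c_0\le\delta$.

If $v$ is free and $d(z,v)>\ell$, then (P1) gives $\mu_v^{\tau\sigma}=\mu_v^{\tau'\sigma}$ for every $\sigma$. Hence
$$W_v(\tau,\tau')\le\sum_{\sigma,\sigma'}c_0(\sigma,\sigma')\,W_v(\tau\sigma,\tau\sigma').\tag{2}$$

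**Lemma 3** *If $\tau,\tau'$ are adjacent at $z$, then $\sum_{v\text{ free}}2^{d(z,v)/\ell}\,W_v(\tau,\tau')\le4C$.*

**Proof:** Let $F$ be the maximum of this sum over all adjacent pairs. Vertices within distance $\ell$ contribute at most $2C$. For the others we apply (2). Moving from $z$ to a vertex of $S$ changes $2^{d(z,v)/\ell}$ by a factor of at most 2. Thus $F\le2C+2\delta F$. ∎

Two pinnings *agree on* a set if they pin the same vertices of that set to the same spins.

**Lemma 4** *Suppose $\tau,\tau'$ agree on $B(x,r)$, where $r\ge1$ and $x$ is free. Then*
$$d_{TV}(\mu_x^\tau,\mu_x^{\tau'})\le\eta(r):=\frac{4C}b(1+r\ln\Delta)\,2^{-r/\ell}.$$

**Proof:** Let $\tau_0$ be the common restriction to the ball, and let $S$ be the set of free vertices at distance $r$ from $x$. By (P1) and (P2), both marginals are mixtures of the laws $\mu_x^{\tau_0\sigma}$, over assignments $\sigma$ on $S$ with $\mu_S^{\tau_0}(\sigma)>0$. It suffices to show that each such law is within $\eta(r)/2$ of $\mu_x^{\tau_0}$.

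We add the pins of $\sigma$ to $\tau_0$ one at a time. Let $\rho$ be the current pinning, and suppose that $m$ vertices of $S$ remain. For each remaining $y$, Bayes' rule and (P3) give
$$d_{TV}(\mu_x^{\rho\sigma_y},\mu_x^\rho)=\frac12\sum_a\mu_x^\rho(a)\,\frac{|\mu_y^{\rho a}(\sigma_y)-\mu_y^\rho(\sigma_y)|}{\mu_y^\rho(\sigma_y)}\le\frac1{2b}\sum_{a,a'}\mu_x^\rho(a)\mu_x^\rho(a')\,W_y(\rho a,\rho a'),$$
where $a,a'$ are spins at $x$. By Lemma 3, these quantities sum over $y$ to at most $(2C/b)2^{-r/\ell}$.

Pin next the vertex $y$ for which the quantity is smallest. The marginal at $x$ moves by at most $(2C/b)2^{-r/\ell}/m$. The lemma follows because $\sum_{m\le|S|}1/m\le1+r\ln\Delta$. ∎

We can now make the coefficients in (2) serve many pinnings at once.

**Lemma 5** *There is a constant integer $L>\ell$ with the following property. Let $T$ be a set of vertices outside $B(z,L)$. For each $v\in T$, let $\tau_v,\tau_v'$ be adjacent at $z$, with $v$ free. Suppose that all the $\tau_v$ agree on $B(z,L)$, and that all the $\tau'_v$ do too.*

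*Then there are a set $S\subseteq B(z,\ell)$, free in all these pinnings, and numbers $c(\sigma,\sigma')\ge0$ indexed by adjacent assignments on $S$, such that $\sum c\le2\delta$ and*
$$W_v(\tau_v,\tau_v')\le\sum_{\sigma,\sigma'}c(\sigma,\sigma')\,W_v(\tau_v\sigma,\tau_v\sigma')\qquad\text{for every }v\in T.$$

**Proof:** Choose one pair $\tau,\tau'$ from the family, and construct $S$ and $c_0$ for it as above. Put $s=\Delta^\ell$, so that $|S|\le s$, and put $\zeta=s\,\eta(L-\ell)$. Revealing the spins of $S$ one at a time and applying Lemma 4, we get, for every $v\in T$,
$$d_{TV}(\mu_S^{\tau_v},\mu_S^\tau)\le\zeta,\qquad d_{TV}(\mu_S^{\tau_v'},\mu_S^{\tau'})\le\zeta.$$

Fix $v$ and let $g(\sigma)=\mu_v^{\tau_v\sigma}$. By (P1), $\mu_v^{\tau_v}$ and $\mu_v^{\tau'_v}$ are the averages of $g$ under $\mu_S^{\tau_v}$ and $\mu_S^{\tau'_v}$. Replace these two laws by $\mu_S^\tau$ and $\mu_S^{\tau'}$. Each replacement moves the average by at most
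$$\zeta\max_{\sigma,\sigma'}d_{TV}(g(\sigma),g(\sigma'))\le\zeta\sum_{\sigma,\sigma'\text{ adjacent}}W_v(\tau_v\sigma,\tau_v\sigma').$$
By the definition of $c_0$, the two new averages differ by at most $\sum c_0(\sigma,\sigma')W_v(\tau_v\sigma,\tau_v\sigma')$.

So $c=c_0+2\zeta$ satisfies the required inequality. There are at most $sq^{s+1}$ adjacent pairs, hence $\sum c\le\delta+2\zeta sq^{s+1}$. Since $\eta(r)\to0$, a large constant $L$ makes this at most $2\delta$. ∎

## 4 The Blocks

Put
$$\Gamma=2^{1+L/\ell},\qquad\alpha=\frac1{8\Gamma+1}.$$
Choose a constant integer $D\ge2L$ with $2^{-D/\ell}\le\alpha^2$. Let $K=\Delta^{D+1}$ and $R=KD$.

**Labels and Blocks.** Greedily assign labels $k(v)\in\{1,\dots,K\}$ so that distinct vertices with the same label are more than $D$ apart. Define
$$h_v(x)=k(v)+\Big\lfloor\frac{d(v,x)}D\Big\rfloor,\qquad\Theta_v=\{v\}\cup\{x:k(x)>h_v(x)\}.$$
Near its centre, the block contains all vertices with larger labels. It loses one label for every further distance $D$. In particular $\Theta_v\subseteq B(v,R)$, and $v$ is the unique vertex of smallest label in $\Theta_v$.

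**Lemma 6** *Fix $z$ and $i$. As $v$ ranges over the vertices with $d(z,v)>L$ and $h_v(z)=i$, the set $\Theta_v\cap B(z,L)$ takes at most four values.*

**Proof:** On $B(z,L)$ we have $|h_v-i|\le1$. A vertex of this ball therefore lies in $\Theta_v$ if its label is at least $i+2$, and outside $\Theta_v$ if its label is at most $i-1$. Labels in the ball are distinct because $2L\le D$. So at most two vertices are undecided. ∎

### 4.1 Bounds on the Influence on Block Centres

Let $X,Y$ be configurations adjacent at $z$, and let $H$ be a set of vertices containing $z$. For $v\notin H$, let $\tau_v$ and $\tau'_v$ pin every vertex outside $\Theta_v\setminus H$ according to $X$ and $Y$ respectively. Define
$$J_v(X,Y,H)=W_v(\tau_v,\tau_v').$$

**Lemma 7** *For every label $j$ and all such $X,Y,z,H$,*
$$\sum_{v\notin H,\ k(v)=j}2^{d(z,v)/\ell}\,J_v(X,Y,H)\le\Gamma.$$

**Proof:** Fix $j$. Restrict the sum to the vertices $v$ with $h_v(z)=i$, and let $\Phi(i)$ be the maximum of the restricted sum over all $X,Y,z,H$. These numbers are finite, and only finitely many are nonzero. We show that $\sum_i\Phi(i)\le\Gamma$.

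Consider a sum attaining $\Phi(i)$. At most one vertex $v$ of label $j$ lies in $B(z,L)$. It has $h_v(z)=j$ and contributes at most $2^{L/\ell}$.

Group the other vertices $v$ according to $\Theta_v\cap B(z,L)$. By Lemma 6 there are at most four groups. Within a group the pinnings $\tau_v$ agree on $B(z,L)$, and so do the $\tau'_v$. Lemma 5 gives a set $S$ and coefficients $c$, common to the whole group, with
$$J_v(X,Y,H)\le\sum_{\sigma,\sigma'}c(\sigma,\sigma')\,J_v(X^\sigma,X^{\sigma'},H\cup S).$$
Here $X^\sigma$ is $X$ overwritten by $\sigma$ on $S$.

Each pair $X^\sigma,X^{\sigma'}$ is adjacent at some $z'\in B(z,\ell)$. For this $z'$ we have $2^{d(z,v)/\ell}\le2\cdot2^{d(z',v)/\ell}$ and $|h_v(z')-i|\le1$. Since $c$ does not depend on $v$, we may sum over the group first. The group contributes at most $4\delta\,(\Phi(i-1)+\Phi(i)+\Phi(i+1))$. Therefore
$$\Phi(i)\le2^{L/\ell}\,\mathbf 1_{i=j}+16\delta\big(\Phi(i-1)+\Phi(i)+\Phi(i+1)\big).$$
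Summing over $i$ and using $48\delta<1/2$ completes the proof. ∎

## 5 Bounding the Coupling Time

**Weights and Rates.** Put $N=\Delta^{R+2}$, which bounds the size of a ball of radius $R+1$. Put $\kappa=\alpha^K/(8N^2)$, and define
$$w_v=\kappa^{\,k(v)-K},\qquad p_v=(\kappa/\alpha)^{K-k(v)},\qquad M=2\kappa^{-K}.$$
Vertices with small labels are heavy, and their blocks are rarely updated. We have $1\le w_v\le M$ and $2/M\le p_v\le1$. The two properties we need are
$$p_vw_v=\alpha^{k(v)-K},\qquad\sum_{x\in\Theta_v\setminus\{v\}}w_x\le\kappa Nw_v.\tag{3}$$

**Theorem 1** *For all $\Delta,q,\beta,I$ there are $R,M$ such that every $(\Delta,q,\beta)$-system with $\mathrm{Inf}(\mu)\le I$ has an $M$-contractive block dynamics of radius $R$. The blocks, rates and weights depend only on $G$ and on $\Delta,q,\beta,I$.*

**Proof:** Fix a pinning with domain $\Lambda$. Let the states $X,Y$ be adjacent at a free vertex $u$ with label $i$, and write $J_v=J_v(X,Y,\Lambda\cup\{u\})$. Both copies pick the same $v$ and make the same decision on whether to update. If they update, there are three cases.

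1. If $u\in\Theta_v$, the two copies resample from the same law, and we make them equal. This includes the case $v=u$.
2. If $d(u,v)>R+1$, the two laws are again the same by (P1). We use the same sample, and the distance is unchanged.
3. Otherwise, we couple the new spins at $v$ optimally and complete the two samples arbitrarily. By (3), the expected distance grows by at most $w_v(J_v+\kappa N)$.

Let $T$ be the set of free vertices $v$ in the third case, so that $|T|\le N$. By (3),
$$\mathbb E\,d_w(X',Y')-w_u\le\frac{p_uw_u}n\Big(-1+\sum_{v\in T}\alpha^{k(v)-i}(J_v+\kappa N)\Big).\tag{4}$$
We split the sum into four parts.

*The terms $\kappa N$.* These total at most $N^2\alpha^{-K}\kappa=1/8$.

*Labels larger than $i$.* By Lemma 7, the terms $J_v$ contribute at most $\Gamma\sum_{s\ge1}\alpha^s=1/8$.

*The label $i$.* Here $d(u,v)>D$. By Lemma 7 the contribution is at most $\Gamma2^{-D/\ell}\le\Gamma\alpha^2\le1/8$.

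*Labels smaller than $i$.* Suppose $k(v)=i-s$ with $s\ge1$. Since $u\notin\Theta_v$, we have $d(u,v)\ge sD$. By Lemma 7 the contribution is at most
$$\Gamma\sum_{s\ge1}\alpha^{-s}2^{-sD/\ell}\le\Gamma\sum_{s\ge1}\alpha^s=\frac18.$$

The right side of (4) is thus at most $-p_uw_u/(2n)\le-w_u/(Mn)$. This is (1). ∎

## 6 The Reach of Markovian Coupling

**Local Chains.** A *local dynamics of radius $R$* specifies, for each pinning $\tau$, a chain $P_\tau$ on the extensions of $\tau$ with stationary law $\mu^\tau$. A step picks $v\in V$ uniformly and rewrites the free spins in $B(v,R)$. The random rule for doing so depends only on $v$, the set of pinned vertices, and the current spins in $B(v,R+1)$. Reversibility is not required.

The dynamics is *$A$-summable* if, for every $\tau$ and all adjacent states $X,Y$,
$$\sum_{t\ge0}W\big(P_\tau^t(X,\cdot),P_\tau^t(Y,\cdot)\big)\le An.$$
Any coupling of the two trajectories, Markovian or not, can be used to verify this.

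**Theorem 2** *Fix $\Delta,q,\beta$. For any family of $(\Delta,q,\beta)$-systems, the following are equivalent.*

1. *$\mathrm{Inf}(\mu)$ is bounded over the family.*
2. *$\mathrm{Cpl}(\mu)$ is bounded over the family.*
3. *For some $R,M$, every member has an $M$-contractive block dynamics of radius $R$.*
4. *For some $R,A$, every member has an $A$-summable local dynamics of radius $R$.*

**Proof:** Condition 2 implies condition 1 trivially, and 1 implies 3 by Theorem 1. Under condition 3, the $t$th term of the sum above is at most $M(1-1/(Mn))^t$. This gives condition 4 with $A=M^2$.

That 4 implies 2 is the argument of [3, 22], which we include. Let $\tau,\tau'$ be adjacent at $z$. Regard $P=P_\tau$ and $P'=P_{\tau'}$ as chains on the free spins, with stationary laws $\nu$ and $\nu'$. Put $N=\Delta^{R+2}$.

From a common state, the two update rules differ only when $v\in B(z,R+1)$. So $\nu'P'=\nu'$ and $\nu'P$ have a coupling $(X,Y)$ with at most $N^2/n$ expected disagreements. By summability and the triangle inequality, for every $t_0$,
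$$W(\nu',\nu'P^{t_0})\le\sum_{t\ge0}W(\nu'P^t,\nu'P^{t+1})\le\mathbb E\sum_{t\ge0}W\big(P^t(X,\cdot),P^t(Y,\cdot)\big)\le AN^2.$$
Summability also implies $\nu'P^{t_0}\to\nu$. Hence $\mathrm{Cpl}(\mu)\le AN^2$. ∎

### 6.1 Matchings and Independent Sets

**Corollary 1** *Fix a degree bound $\Delta\ge3$ and an activity $\lambda>0$. There are $R,M$ such that, on every graph of maximum degree at most $\Delta$, the following distributions have an $M$-contractive block dynamics of radius $R$.*

1. *Matchings, with weight $\lambda^{\text{size}}$.*
2. *Independent sets, with weight $\lambda^{\text{size}}$, provided $\lambda<(\Delta-1)^{\Delta-1}/(\Delta-2)^\Delta$.*

**Proof:** Both are permissive two-spin systems, the first on the line graph. By Theorem 1 it suffices to bound the total influence.

For matchings we use a known recursion (compare [8]). Let $\omega$ be the largest distance $W$ between the matching distributions of $F$ and $F-x$, over all subgraphs $F$ and vertices $x$. The partition functions satisfy
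$$Z(F)=Z(F-x)+\lambda\sum_{y\sim x}Z(F-x-y)\le(1+\lambda\Delta)\,Z(F-x).$$
So $x$ is matched with probability at most $\lambda\Delta/(1+\lambda\Delta)$. If $x$ is unmatched, the matching has the distribution for $F-x$. If $x$ is matched to $y$, the rest has the distribution for $F-x-y$. Thus $\omega\le\frac{\lambda\Delta}{1+\lambda\Delta}(1+\omega)$, which gives $\omega\le\lambda\Delta$. Changing the pin on one edge deletes or restores at most two vertices. Hence $\mathrm{Cpl}(\mu)\le2\lambda\Delta$.

For independent sets we use the following result of Chen, Liu and Vigoda [10]. In the stated range of $\lambda$, on every graph of maximum degree at most $\Delta$ and for every vertex $z$,
$$\sum_{v\ne z}\big|\Pr(v\text{ occupied}\mid z\text{ occupied})-\Pr(v\text{ occupied}\mid z\text{ unoccupied})\big|$$
is bounded in terms of $\lambda$ and $\Delta$. A pair of pinnings adjacent at $z$ reduces to this case: delete the other pinned vertices, together with the free neighbours of those among them that are occupied. ∎

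### 6.2 Stability and Locality

For a vertex $u$, let $\mu^{[u]}$ be the system obtained by replacing every edge factor not contained in $B(u,2R+2)$ by the constant 1.

**Corollary 2** *Given $\Delta,q,\beta,I$, let $R,M$ be as in Theorem 1. There is a constant $\gamma>0$ such that the following hold for every $(\Delta,q,\beta)$-system $\mu$.*

1. *Suppose $\mathrm{Inf}(\mu)\le I$. Multiply each value of each factor by any number in $[1-\gamma,1]$. The resulting system has a $2M$-contractive block dynamics of radius $R$.*
2. *Suppose $\mathrm{Inf}(\mu^{[u]})\le I$ for every $u$. Then $\mu$ has an $M$-contractive block dynamics of radius $R$.*

*In both cases the system in the conclusion has total influence bounded by a constant.*

**Proof:** Inequality (4) holds for every system on $G$. The hypothesis of Theorem 1 was used only to bound the numbers $J_v$ with $d(u,v)\le R+1$.

For the first part, the law of a block involves at most $N(\Delta+1)$ factors. A small constant $\gamma\le1/2$ therefore changes each $J_v$ by at most $\alpha^K/(4N)$. The sum in (4) is then at most $3/4$.

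For the second part, the relevant blocks and their neighbours lie in $B(u,2R+2)$. So the relevant numbers $J_v$ are the same for $\mu$ and $\mu^{[u]}$, and Lemma 7 applies to $\mu^{[u]}$.

The last assertion follows from Theorem 2. ∎

Edges with factor 1 may be added before perturbing. The first part therefore covers matchings at any fixed activity with arbitrary weak pair interactions, provided each edge interacts with boundedly many others. The second part transfers a bound on total influence from trees to graphs of girth greater than $4R+5$. A transfer of this kind was obtained in [9] under decay assumptions on the tree.

## 7 Conclusions

For the systems considered here, local couplings that contract at the optimal rate under all pinnings exist exactly when the total influence is bounded. They can then be taken to be Markovian.

Spectral methods still reach further, since they need only a bound on the largest eigenvalue of the influence matrix [2, 11]. Consider the zero-field Ising model at inverse temperature $1/30$ on the complete tree with 36 children per internal vertex. The spectrum of its interaction matrix lies in an interval of length $4/5$. By [1], an interval of length $s<1$ gives Glauber dynamics a spectral gap of at least $(1-s)/n$ under all external fields, and hence under all pinnings. Yet the influence of the root on the vertices at depth $r$ totals $(36\tanh\frac1{30})^r>1.19^r$. By Theorem 2, these trees have no $A$-summable local dynamics with $R$ and $A$ bounded.

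It remains open whether Theorem 1 holds with practical constants, and whether it has an analogue for unbounded degrees.

## References

[1] R. Eldan, F. Koehler and O. Zeitouni, A spectral condition for spectral gap: fast mixing in high-temperature Ising models, *Probability Theory and Related Fields* 182, 2022.

[2] N. Anari, K. Liu and S. Oveis Gharan, Spectral independence in high-dimensional expanders and applications to the hardcore model, *FOCS*, 2020.

[3] A. Blanca, P. Caputo, Z. Chen, D. Parisi, D. Štefankovič and E. Vigoda, On mixing of Markov chains: coupling, spectral independence, and entropy factorization, *SODA*, 2022.

[4] R. Bubley and M. Dyer, Path coupling: a technique for proving rapid mixing in Markov chains, *FOCS*, 1997.

[5] X. Chen and W. Feng, Rapid mixing via coupling independence for spin systems with unbounded degree, preprint, 2024.

[6] X. Chen, W. Feng, H. Guo, X. Zhang and Z. Zou, Deterministic counting from coupling independence, preprint, 2024.

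[7] X. Chen and X. Zhang, A near-linear time sampler for the Ising model with external field, *SODA*, 2023.

[8] Z. Chen and Y. Gu, Fast sampling of b-matchings and b-edge covers, *SODA*, 2024.

[9] Z. Chen, K. Liu, N. Mani and A. Moitra, Strong spatial mixing for colorings on trees and its algorithmic applications, *FOCS*, 2023.

[10] Z. Chen, K. Liu and E. Vigoda, Rapid mixing of Glauber dynamics up to uniqueness via contraction, *FOCS*, 2020.

[11] Z. Chen, K. Liu and E. Vigoda, Optimal mixing of Glauber dynamics: entropy factorization via high-dimensional expansion, *STOC*, 2021.

[12] A. Czumaj, P. Kanarek, M. Kutyłowski and K. Loryś, Delayed path coupling and generating random permutations via distributed stochastic processes, *SODA*, 1999.

[13] R. Dobrushin and S. Shlosman, Constructive criterion for the uniqueness of Gibbs field, in *Statistical Physics and Dynamical Systems*, Birkhäuser, 1985.

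[14] M. Dyer and C. Greenhill, On Markov chains for independent sets, *Journal of Algorithms* 35, 2000.

[15] M. Dyer, A. Sinclair, E. Vigoda and D. Weitz, Mixing in time and space for lattice spin systems: a combinatorial view, *Random Structures and Algorithms* 24, 2004.

[16] C. Efthymiou, T. Hayes, D. Štefankovič, E. Vigoda and Y. Yin, Convergence of MCMC and loopy BP in the tree uniqueness region for the hard-core model, *FOCS*, 2016.

[17] W. Feng, H. Guo, Y. Yin and C. Zhang, Rapid mixing from spectral independence beyond the Boolean domain, *SODA*, 2021.

[18] T. Hayes and E. Vigoda, A non-Markovian coupling for randomly sampling colorings, *FOCS*, 2003.

[19] V. Jain, C. Mizgerd and E. Vigoda, Sampling colorings close to the maximum degree: non-Markovian coupling and local uniformity, arXiv:2604.11938, 2026.

[20] M. Jerrum and A. Sinclair, Approximating the permanent, *SIAM Journal on Computing* 18, 1989.

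[21] V.S. Anil Kumar and H. Ramesh, Markovian coupling vs. conductance for the Jerrum-Sinclair chain, *FOCS*, 1999.

[22] K. Liu, From coupling to spectral independence and blackbox comparison with the down-up walk, *RANDOM*, 2021.

[23] E. Mossel and A. Sly, Exact thresholds for Ising-Gibbs samplers on general graphs, *Annals of Probability* 41, 2013.

[24] E. Vigoda, Improved bounds for sampling colorings, *Journal of Mathematical Physics* 41, 2000.

[25] D. Weitz, Combinatorial criteria for uniqueness of Gibbs measures, *Random Structures and Algorithms* 27, 2005.
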